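# The Price of Frequent Updates for Thompson Sampling in Linear Quadratic Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) usually commits to a sampled model for a long episode. Abeille & Lazaric (2018) showed that in linear quadratic (LQ) control with isotropic noise, switching to a new sample at every step costs only $\widetilde O(\sqrt T)$. In this paper, we ask what makes such frequent updates cheap, and we determine their price under a general noise covariance. For exact posterior sampling with $d$ inputs and noise eigenvalues $w_1\le\dots\le w_n=1$, we prove that the Bayesian regret under any prior on the admissible systems is

$$\widetilde O\Big(\sqrt T+\min\Big\{T^{1-1/d},\ \min_{1\le k\le n}T^{1-1/k}w_k^{-1/k}\Big\}\Big).$$

When $w_{n-1}$ is bounded away from zero, a single two-point prior attains the second term at all horizons. For noise of rank $r\ge2$, the worst-case exponent is therefore $\max\{1/2,\,1-1/\min(d,n-r+1)\}$. It exceeds $1/2$ exactly when there are at least three inputs and at least two noiseless directions. Finally, holding each sample for $\lceil (n-r+1)/2\rceil$ steps restores the $\sqrt T$ rate, and in general no shorter fixed length does.

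## 1. Introduction

In a control problem without resets, Thompson sampling (TS) has to decide how long to follow a sampled model. The usual advice is to commit, because testing a model may require a whole sequence of coherent actions. The standard illustration is a chain MDP in which resampling at every step makes the learning time exponential in the length of the chain (Russo et al., 2018). Osband & Van Roy (2016) point out that episodes of fixed length may also incur a switching cost that never vanishes. Most guarantees accordingly use long episodes. For instance, Xu et al. (2022) resample with probability of order $1/\sqrt T$, and the minimax bounds of Goo & Hong (2026) for arbitrary priors concern episodic problems, where a sample is kept until the next reset.

Linear quadratic (LQ) control appears to be an exception. Abeille & Lazaric (2018) proved that the regret due to policy switches is $\widetilde O(\sqrt T)$ in any dimension, even when a new parameter is drawn at each step. For systems with one state, this reduced their earlier $T^{2/3}$ frequentist bound (Abeille & Lazaric, 2017) to $\sqrt T$. Kargin et al. (2022) reached this rate in any dimension by adding an initial exploration phase. In the Bayesian setting, Ouyang et al. (2017) and Gagrani et al. (2021) obtained it with growing episodes, for truncated Gaussian priors under which every sampled controller stabilizes the true system. All these results assume isotropic noise. In models with delays, actuator states or integrators, however, disturbances enter in only a few directions. It is then unclear whether frequent updates are cheap because the dynamics are linear or because the noise explores on behalf of the learner.

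In this paper, we show that both effects matter and we quantify them for exact posterior sampling. Linearity alone guarantees regret $\widetilde O(\sqrt T+T^{1-1/d})$ with $d$ inputs, whatever the noise covariance. Each eigenvalue of the covariance provides a further bound, and the smallest of these bounds is attained. In particular, frequent updates can suffer regret of order $T^{2/3},T^{3/4},\dots$ on a *fixed* problem with only two candidate systems, each stabilized by both candidate controllers. Poorly excited systems are known to be hard to identify in high dimension (Tsiamis & Pappas, 2021), but the loss found here is due to the update schedule, and episodes of a suitable constant length remove it. To our knowledge, these are the first matching bounds on the cost of frequent updates in LQ control.

## 2. Preliminaries

We mostly follow the notation of Abeille & Lazaric (2018).

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For $V\succeq0$ and a vector or matrix $A$, let $\|A\|_V=\|V^{1/2}A\|_F$.

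**The control problem.** The state $x_t\in\mathbb R^n$ starts at $x_0=0$. With control $u_t\in\mathbb R^d$, $z_t^\top=(x_t^\top,u_t^\top)$ and $\theta_*^\top=(A_*,B_*)$, the dynamics and cost are

$$x_{t+1}=\theta_*^\top z_t+\epsilon_{t+1},\qquad c(x_t,u_t)=x_t^\top Qx_t+u_t^\top Ru_t .$$

**Assumption 1** (Noise)**.** *The $\epsilon_t$ are i.i.d. $\mathcal N(0,W)$ and independent of $\theta_*$. The eigenvalues of $W$ are $0\le w_1\le\dots\le w_n=1$.*

**Assumption 2** (LQ)**.** *$Q$ and $R$ are positive definite.*

The condition $w_n=1$ only fixes the scale. For a stabilizable $\theta^\top=(A,B)$, let $P(\theta)$ be the stabilizing solution of the Riccati equation and $K(\theta)$ the optimal gain. We set $H(\theta)^\top=(I,K(\theta)^\top)$, $G(\theta)=R+B^\top P(\theta)B$, and we denote the optimal closed-loop matrix by $F(\theta)=\theta^\top H(\theta)$. These matrices do not depend on $W$, and for every $z=(x,u)$ they satisfy

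$$c(x,u)+\|\theta^\top z\|_P^2-\|x\|_P^2=\|u-Kx\|_G^2,\qquad RK+B^\top PF=0. \tag{1}$$

The optimal average cost is $J(\theta)=\mathrm{Tr}(P(\theta)W)$. A star denotes evaluation at $\theta_*$.

**The learning problem.** The learner knows $Q$, $R$, $W$ and the prior $\mu$ from which $\theta_*$ is drawn. The regret and pseudo-regret are

$$R_T=\sum_{t<T}\big(c(x_t,u_t)-J(\theta_*)\big),\qquad \bar R_T=\sum_{t<T}\|u_t-K_*x_t\|_{G_*}^2 .$$

Summing Eq. 1 gives the following identity, which also holds conditionally on $\theta_*$:

$$\mathbb E R_T=\mathbb E\bar R_T-\mathbb E\|x_T\|_{P_*}^2. \tag{2}$$

We use two standard facts on regularized least squares. The first is the cited theorem applied to each column of $\theta_*$.

**Proposition 1** (Thm. 2 in Abbasi-Yadkori et al., 2011)**.** *Let $\|\theta_*\|_F\le S$, $V=I+\sum_{s<t}z_sz_s^\top$ and $\widehat\theta=V^{-1}\sum_{s<t}z_sx_{s+1}^\top$. With probability at least $1-\delta$,*

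$$\|\widehat\theta-\theta_*\|_V\le\sqrt n\Big(S+\sqrt{\log\det V+2\log(n/\delta)}\Big).$$

**Proposition 2** (Lem. 11 in Abbasi-Yadkori et al., 2011)**.** *Let $y_j\in\mathbb R^n$ have norm at most $b$, where $b\ge1$, and let $X_j=I+\sum_{i<j}y_iy_i^\top$. Then $\sum_{j<T}\|y_j\|^2_{X_j^{-1}}\le2nb^2\log(1+Tb^2)$.*

## 3. Thompson Sampling for LQR

> **Input:** prior $\mu$, episode length $\ell\ge1$
>
> **for** $j=0,1,\dots$ **do**
> 1. Compute the posterior $\mu_j$ of $\theta_*$ given the history $\mathcal H_j$.
> 2. Draw $\widetilde\theta_j\sim\mu_j$.
> 3. Play $u_t=K(\widetilde\theta_j)x_t$ for $j\ell\le t<(j+1)\ell$.

*Figure 1: Thompson sampling with episodes of length $\ell$.*

The history $\mathcal H_j$ contains the states up to $x_{j\ell}$ and all earlier controls and samples. Given $\mathcal H_j$, the parameters $\theta_*$ and $\widetilde\theta_j$ are independent with law $\mu_j$. We refer to this property as *exchangeability*. The choice $\ell=1$ is the frequent-update schedule of Abeille & Lazaric (2018), who also suggest a fixed $\ell>1$ to save computation. Their sampler perturbs the least-squares estimate, whereas we draw from the exact posterior.

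Given constants $S$, $D$ and $\rho\in(0,1)$, the admissible set is

$$\mathcal S_\ell=\big\{\theta\text{ stabilizable}:\ \|\theta\|_F\le S,\ \ \mathrm{Tr}\,P(\theta)\le D,\ \ \|F(\theta)^\ell\|\le\rho\big\}.$$

The set $\mathcal S_1$ is their constraint set, with the bound on $P$ made part of the definition, and $\mathcal S_1\subset\mathcal S_\ell$. On $\mathcal S_\ell$, the matrices $K$ and $G$ and the sum $\sum_{i\ge0}\|F^i\|$ are uniformly bounded. The controller of one admissible system need not stabilize another.

## 4. Theoretical analysis

**Assumption 3.** *The prior is a Borel probability measure with $\mu(\mathcal S_\ell)=1$.*

In the upper bounds, $T\ge3$ and $C$ denotes constants that depend only on $n,d,\ell,Q,R,S,D,\rho$. They do not depend on $T$, $W$ or $\mu$. We write $a\lesssim b$ or $a=\widetilde O(b)$ for $a\le(C\log T)^Cb$, using the positive semidefinite order for matrices. With the convention $1/0=\infty$, define

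$$\Psi_T=\min\Big\{T^{1-1/d},\ \min_{1\le k\le n}T^{1-1/k}w_k^{-1/k}\Big\}.$$

**Theorem 1.** *Under Asm. 1, 2 and 3, TS with $\ell=1$ satisfies $\mathbb ER_T=\widetilde O(\sqrt T+\Psi_T)$.*

The term $\sqrt T$ is the usual worst-case cost of learning an LQ system, which no algorithm avoids (Simchowitz & Foster, 2020). The second term is also necessary for TS.

**Theorem 2.** *Let $n\ge3$, $d\ge2$, and let $W$ satisfy Asm. 1 with $w_{n-1}>0$. There exist $Q,R\succ0$ and $\theta^0,\theta^1\in\mathcal S_1$ such that TS with $\ell=1$ and the uniform prior on $\{\theta^0,\theta^1\}$ satisfies*

$$\mathbb ER_T\ge c_0\Psi_T-C_0\qquad\text{for all }T.$$

*The same bound holds conditionally on $\theta_*=\theta^0$. The parameters $S,D,\rho$ and the eigenvalues of $Q,R$ depend only on $n,d$. The constants $c_0,C_0>0$ depend only on $n,d,w_{n-1}$.*

For a fixed covariance of rank $r\ge2$, the worst-case exponent of frequent updates is thus

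$$\max\Big\{\frac12,\ 1-\frac1{\min(d,\,n-r+1)}\Big\}.$$

The effect does not require exactly singular noise. If $d\ge4$, $n\ge5$, three eigenvalues equal $w$ and the others equal one, then $\Psi_T=\min\{T^{3/4},1/w\}$. For $W=I$, we have $\Psi_T\le1$, and frequent updates achieve $\widetilde O(\sqrt T)$ for every admissible prior.

The last result describes the effect of holding the samples.

**Theorem 3.** *Under Asm. 1, 2 and 3, for any $k\le n$ and $m=\max\{2,\lceil k/\ell\rceil\}$, TS with episodes of length $\ell$ satisfies*

$$\mathbb ER_T=\widetilde O\big(T^{1-1/m}w_k^{-1/m}\big).$$

*Conversely, let $W$ have rank $r>\ell$ and suppose that $m'=\min\{d,\lceil(n-r+1)/\ell\rceil\}\ge2$. Then, for suitable $Q,R,S,D,\rho$, a uniform prior on two systems of $\mathcal S_\ell$ gives $\mathbb ER_T=\Omega(T^{1-1/m'})$.*

Taking $k=n-r+1$, any length $\ell\ge(n-r+1)/2$ gives the $\sqrt T$ rate. This applies in particular to the systems of Thm. 2. If $d\ge3$, any shorter length $\ell<r$ can lead to regret $\Omega(T^{2/3})$. Taking $k=n$, the length $\lceil n/2\rceil$ gives $\widetilde O(\sqrt T)$ uniformly over all covariances.

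### 4.1. Challenges and Main Tools

A heuristic explains the form of $\Psi_T$. Suppose a wrong model has posterior mass $\pi$ and must be drawn $k$ times in quick succession to carry a disturbance of variance $w_k$ to a place where the model can be refuted. Regret then accrues at rate $\pi$, while information accrues at rate $\pi^kw_k$. This route can only reduce $\pi$ to about $(Tw_k)^{-1/k}$. We need to show that no prior does worse, and that optimal LQ controllers can actually behave in this way.

**From regret to prediction errors.** We call $(H(\theta)F(\theta)^ix)_{i\ge0}$ the *plan* of $\theta$ from $x$. Two controllers can only disagree if their models disagree along one of the two plans. Define

$$e(\theta,\theta';x)=\|x\|\sup_{i\ge0}\big\|(\theta-\theta')^\top H(\theta)F(\theta)^ix\big\|,$$

$$f(\theta,\theta';x)=\|x\|\,\big\|(\theta-\theta')^\top H(\theta)x\big\|+\|x\|^2\big\|(\theta-\theta')^\top H(\theta)\big\|^2 .$$

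**Lemma 1.** *Let $\theta,\theta'\in\mathcal S_\ell$ and $\delta K=K(\theta')-K(\theta)$. For every $x$,*

$$\sum_{i\ge0}\|\delta K\,F(\theta)^ix\|^2\le C\big(e(\theta,\theta';x)+e(\theta',\theta;x)\big), \tag{3}$$

$$\|\delta K\,x\|^2\le C\big(f(\theta,\theta';x)+f(\theta',\theta;x)\big). \tag{4}$$

**Leverage of the true controller.** By exchangeability, it suffices to control the errors along the plan of $\theta_*$. TS may execute this plan very rarely, so we need an analogue of $1/\pi$ for general priors. Let $\phi(\theta)\in\mathbb R^p$ list the monomials of degree at most $\ell$ in the entries of $K(\theta)$, and set

$$\Sigma_j=\frac1TI+\int\phi\phi^\top d\mu_j,\qquad\Lambda=1+\max_{j\le T}\phi_*^\top\Sigma_j^{-1}\phi_* .$$

**Lemma 2.** $\mathbb E\Lambda\le C\log T$.

At a fixed time, this is the type of dimension count used for linear bandits by Russo & Van Roy (2016). We need the maximum over time in order to multiply several inequalities that involve $\Lambda$.

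**Coverage of the optimal plan.** Let $y_j=x_{j\ell}$ and

$$X_j=I+\sum_{i<j}y_iy_i^\top,\qquad V_j=I+\sum_{t<j\ell}z_tz_t^\top,\qquad\kappa=\max_{j<T}\ \sup_{i\ge0}\big\|V_j^{-1/2}H_*F_*^iX_j^{1/2}\big\| .$$

The quantity $\kappa$ measures how well the data cover the optimal plans issued from the visited states. Following a plan for one more episode costs a factor $\Lambda$ in $\kappa^2$. The central lemma shows that, although plans are infinite, only a few such factors are needed.

**Lemma 3.** *On an event $E$ of probability at least $1-CT^{-2}$, we have $\kappa^2\lesssim\Lambda^{\lceil k/\ell\rceil}/w_k$ for all $k\le n$. If $\ell=1$, we also have $\kappa^2\lesssim\Lambda^d$ on $E$.*

**A chain made of optimal controllers.** The lower bound borrows its mechanism from the chain MDP. In LQ control, however, every input is available in every state, and both controllers must solve Riccati equations for the same cost. The next lemma shows that a chain can still be realized.

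**Lemma 4.** *For all $m\ge2$ and $\ell\ge1$, there is an LQ problem with $m$ inputs, state $(x^0,x^1,\dots,x^\ell)\in\mathbb R\times(\mathbb R^m)^\ell$, and two systems $\theta^0,\theta^1\in\mathcal S_\ell$ with the following property. Let $W\preceq I$ be diagonal with unit variance on $x^0$. Let $\nu_a$ be the sum of the variances on the $a$-th coordinates of $x^1,\dots,x^\ell$, and assume $\nu_1>0$. Under TS with the uniform prior, $\sup_t\mathbb E\|x_t\|^2\le C_0$ and*

$$\mathbb E[\bar R_T\mid\theta_*=\theta^0]\ge c_0\min_{1\le a\le m}T\,(T\nu_a)^{-1/(m+1-a)}-C_0,$$

*where $c_0,C_0>0$ depend only on $m,\ell,\nu_1$.*

## 5. Proof

We write $\Delta_j=\theta_*-\widetilde\theta_j$ and $\mathcal G_j=\sigma(\mathcal H_j,\theta_*)$. Given $\mathcal G_j$, the sample $\widetilde\theta_j$ still has law $\mu_j$. By Eq. 2 and monotonicity of $\bar R_T$, the upper bounds follow from bounds on the expected pseudo-regret of the first $T$ episodes.

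### 5.1. Comparing two optimal controllers

We prove Lem. 1. Primes denote evaluation at $\theta'$, and $\Delta=\theta'-\theta$. We sum the first identity of Eq. 1 for the system $\theta$ along the plan $z_i'=H'F'^ix$, whose total cost is $\|x\|_{P'}^2$:

$$\begin{aligned}\sum_i\|\delta K\,F'^ix\|_G^2&=x^\top(P'-P)x+\sum_i\big(\|\theta^\top z_i'\|_P^2-\|\theta'^\top z_i'\|_P^2\big)\\&\le x^\top(P'-P)x+Ce(\theta',\theta;x).\end{aligned}$$

The inequality uses $\sum_i\|z_i'\|\le C\|x\|$. Adding the same inequality with $\theta$ and $\theta'$ exchanged proves Eq. 3. Since both left-hand sides are nonnegative, we also obtain

$$\|P'-P\|\le C\big(\|\Delta^\top H\|+\|\Delta^\top H'\|\big).$$

Next, we subtract the second identities of Eq. 1 for the two systems and use $F'=F+B\,\delta K+\Delta^\top H'$:

$$G\,\delta K=-(B'-B)^\top P'F'-B^\top P\Delta^\top H'-B^\top(P'-P)F' .$$

We multiply by $(\delta K\,x)^\top$ on the left and by $x$ on the right. As $(B'-B)\delta K=\Delta^\top(H'-H)$,

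$$\|\delta K\,x\|^2\le C\|x\|\big(\|\Delta^\top Hx\|+\|\Delta^\top H'x\|\big)+C\|\delta K\,x\|\,\|P'-P\|\,\|x\| .$$

Young's inequality and the bound on $\|P'-P\|$ give Eq. 4. ∎

### 5.2. Bounding the leverage

We prove Lem. 2. The sequence $\Sigma_j$ is an $(\mathcal H_j)$-martingale with $T^{-1}I\preceq\Sigma_j\preceq CI$. Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $j\in(\tau_i,T]$ at which $\Sigma_j\succeq\frac12\Sigma_{\tau_i}$ fails, or $\infty$ if there is none.

The matrix $\Gamma_i=\Sigma_{\tau_i\wedge T}^{-1}\Sigma_{\tau_{i+1}\wedge T}$ has positive eigenvalues, and one of them is below $1/2$ when $\tau_{i+1}\le T$. The function $\lambda-1-\log\lambda$ is nonnegative and decreases on $(0,1]$, so

$$\mathrm{Tr}\,\Gamma_i-p-\log\det\Gamma_i\ge\big(\log2-\tfrac12\big)\mathbb 1\{\tau_{i+1}\le T\}.$$

Optional stopping gives $\mathbb E\,\mathrm{Tr}\,\Gamma_i=p$. The log-determinants telescope, and thus $\sum_{i\ge0}\mathbb P(\tau_i\le T)\le C\log T$. By definition of the stopping times,

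$$\Lambda\le1+2\sum_{i\ge0}\mathbb 1\{\tau_i\le T\}\,\phi_*^\top\Sigma_{\tau_i}^{-1}\phi_* .$$

On $\{\tau_i=j\}$, the quadratic form has conditional expectation $\mathrm{Tr}(\Sigma_j^{-1}\int\phi\phi^\top d\mu_j)\le p$ given $\mathcal H_j$. The lemma follows. ∎

### 5.3. Bounding the state and the design matrices

Let $Z=1+\max_{t<(T+1)\ell}\|z_t\|$. We bound $Z$ with the idea of Abbasi-Yadkori & Szepesvári (2011) that large prediction errors can occur only a bounded number of times.

**Proposition 3.** *For any $\delta\in(0,1)$, with probability at least $1-\delta$, both $Z$ and $\max_{j\le T}\|\Delta_j\|_{V_j}$ are at most $C\log(T/\delta)$.*

*Proof.* Let $b=\log(T/\delta)$. By exchangeability, Prop. 1 at time $j\ell$ also holds with $\widetilde\theta_j$ in place of $\theta_*$. A union bound gives an event of probability at least $1-\delta$ on which, throughout the episodes $j\le T$,

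$$\|\epsilon_t\|\le C\sqrt b,\qquad\|\Delta_j\|_{V_j}^2\le C(b+\log\det V_j).$$

We work on this event and set $Y=\max\{2,b,\max_{j\le T}\|y_j\|\}$. Since episodes have fixed length, $Z\le CY$, and hence $\|\Delta_j\|_{V_j}\le C\sqrt Y$. It remains to show that $Y\le C$ whenever $Y=\|y_{j_1}\|$ for some $j_1\le T$.

Let $j_0=\max\{0,j_1-\lceil Y\rceil\}$ and $U_j=I+\sum_{j_0\ell\le t<j\ell}z_tz_t^\top\preceq V_j$. Call an episode $j\in[j_0,j_1)$ *exceptional* if $\|z_t\|^2_{U_j^{-1}}>\sqrt Y$ at one of its steps. Such an episode multiplies $\det U_j$ by at least $\sqrt Y$. Since $\det U_{j_1}\le(CY^3)^{n+d}$ and $Y\ge2$, there are at most $C$ exceptional episodes. Each satisfies $\|y_{j+1}\|\le C\|y_j\|+C\sqrt Y$.

In the other episodes, $\|\Delta_j^\top z_t\|\le CY^{3/4}$. Writing $x_{t+1}=F(\widetilde\theta_j)x_t+\Delta_j^\top z_t+\epsilon_{t+1}$, we obtain $\|y_{j+1}\|\le\rho\|y_j\|+CY^{3/4}$. Unrolling these recursions gives

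$$Y\le C\rho^{\,j_1-j_0}\|y_{j_0}\|+CY^{3/4}.$$

The first term vanishes if $j_0=0$, and is otherwise at most $CY\rho^Y\le C$. Hence $Y\le C$. ∎

Integrating this tail bound gives $\mathbb EZ^4\le C\log^4T$. Therefore, for every event $E'$,

$$\mathbb E[Z^2\mathbb 1_{E'}]\le C\log^2T\,\sqrt{\mathbb P(E')}. \tag{5}$$

The next statement is a standard Chernoff bound combined with truncation.

**Proposition 4.** *Let $(\mathcal A_i)$ be a filtration and let $v_i$, $i<T$, be $\mathcal A_{i+1}$-measurable vectors of dimension at most $n+d$ with $\|v_i\|\le Z$. With probability at least $1-CT^{-2}$, for all $j\le T$,*

$$\sum_{i<j}\mathbb E[v_iv_i^\top\mid\mathcal A_i]\lesssim I+\sum_{i<j}v_iv_i^\top .$$

*Proof.* Choose $b=C\log T$ so that $\mathbb P(Z>b)\le T^{-8}$. By Eq. 5 and Markov's inequality, $\sum_{i<T}\mathbb E[\|v_i\|^2\mathbb 1\{\|v_i\|>b\}\mid\mathcal A_i]\le1$ with probability at least $1-CT^{-2}$.

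For a unit vector $u$, let $Y_i=b^{-2}(u^\top v_i)^2\mathbb 1\{\|v_i\|\le b\}\in[0,1]$. As $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{i<j}(\frac12\mathbb E[Y_i\mid\mathcal A_i]-Y_i)$ is a supermartingale. We apply Ville's inequality and a union bound over a $1/T$-net of the sphere. With probability at least $1-T^{-2}$, for all $j$ and all $u$ in the net,

$$\sum_{i<j}\mathbb E[Y_i\mid\mathcal A_i]\le2\sum_{i<j}Y_i+C\log T.$$

Passing from the net to an arbitrary unit vector changes each sum by at most $2$. ∎

We now define $E$ as the event on which Prop. 3 holds with $\delta=T^{-2}$ and Prop. 4 holds for the following sequences:

- $v_j=z_{j\ell+i}$ for each $i<\ell$, and $v_j=y_{j+1}$, with filtration $\mathcal G_j$;
- $v_j=y_{j+1}$, with filtration $\sigma(\mathcal G_j,\widetilde\theta_j)$.

On $E$ we have $X_{j+1}\preceq(1+Z^2)X_j\lesssim X_j$.

### 5.4. Bounding the coverage

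We prove Lem. 3. Fix $j<T$ and work on $E$.

**One episode.** Let $i<\ell$ and $j'<j$. Given $\mathcal G_{j'}$ and $\widetilde\theta_{j'}=\theta$, the mean of $z_{j'\ell+i}$ is

$$H(\theta)\big(\theta_*^\top H(\theta)\big)^iy_{j'}=M\phi(\theta),$$

where $M$ is $\mathcal G_{j'}$-measurable and $\|M\|\le C\|y_{j'}\|$. At $\theta=\theta_*$, this vector equals $H_*F_*^iy_{j'}$. Since $\phi_*\phi_*^\top\preceq\Lambda\Sigma_{j'}$,

$$(H_*F_*^iy_{j'})(H_*F_*^iy_{j'})^\top\preceq\Lambda\Big(\mathbb E[z_{j'\ell+i}z_{j'\ell+i}^\top\mid\mathcal G_{j'}]+\frac{C\|y_{j'}\|^2}TI\Big).$$

The same argument compares $F_*^\ell y_{j'}$ with $y_{j'+1}$. Summing over $j'<j$ and applying Prop. 4, we get

$$\|V_j^{-1/2}H_*F_*^iX_j^{1/2}\|^2\lesssim\Lambda\quad(i<\ell),\qquad\|X_j^{-1/2}F_*^\ell X_j^{1/2}\|^2\lesssim\Lambda. \tag{6}$$

The conditional second moment of $y_{j'+1}$ given $\mathcal G_{j'}$ and $\widetilde\theta_{j'}$ dominates $W$. For $\ell=1$, it also dominates $\theta_*^\top z_{j'}z_{j'}^\top\theta_*$. Props. 3 and 4 then give

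$$(j+1)W\lesssim X_j\lesssim(j+1)I,\qquad\text{and}\qquad\theta_*^\top V_j\theta_*\lesssim X_j\ \text{ if }\ell=1. \tag{7}$$

We now drop the index $j$ and write $a_i=\|V^{-1/2}H_*F_*^iX^{1/2}\|$. We will use twice that $F_*^i$ is the $i$-th Fourier coefficient of $(I-\zeta F_*)^{-1}$ on the circle $|\zeta|=1$, where

$$|\det(I-\zeta F_*)|\ge(1-\rho^{1/\ell})^n. \tag{8}$$

**Using the noise.** Fix $k$ with $w_k>0$. Splitting $F_*^i$ into blocks of length $\ell$ and applying Eq. 6 gives $a_i^2\lesssim\Lambda^{\lceil k/\ell\rceil}$ for $i<k$.

Let $\Pi$ be the orthogonal projection onto $n-k+1$ leading eigenvectors of $W$. Since $w_k\Pi\preceq W$, Eq. 7 implies

$$\|X^{-1/2}\Pi\|\,\|X^{1/2}\|\lesssim w_k^{-1/2}.$$

The matrix $\bar F=(I-\Pi)F_*$ has rank at most $k-1$. It is therefore annihilated by a monic polynomial $q$ of degree $k$ whose roots are eigenvalues of $\bar F$ or zero, so the coefficients of $q$ are bounded. The identity $F_*^s-\bar F^s=\sum_{i<s}F_*^i\,\Pi F_*\bar F^{s-1-i}$ gives

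$$q(F_*)=\sum_{i<k}F_*^i\,\Pi N_i,\qquad\|N_i\|\le C.$$

Multiplying by $V^{-1/2}H_*$ on the left and by $F_*^sX^{1/2}$ on the right, we obtain

$$a_{s+k}\le C\sum_{i<k}a_{s+i}+C\|X^{-1/2}\Pi\|\,\|X^{1/2}\|\sum_{i<k}a_i .$$

The last sum involves only the first $k$ terms. By induction, $a_i^2\lesssim\Lambda^{\lceil k/\ell\rceil}/w_k$ for all $i<n$. By the Cayley–Hamilton theorem and Eq. 8, $(I-\zeta F_*)^{-1}$ is a linear combination of $I,\dots,F_*^{n-1}$ with uniformly bounded coefficients. The same then holds for every $F_*^i$, which extends the bound to all $i$.

**Using the number of inputs.** Let $\ell=1$, so that $X$ is the upper-left block of $V$. Define

$$\widehat H=V^{-1/2}H_*X^{1/2},\qquad\Theta=X^{-1/2}\theta_*^\top V^{1/2},\qquad U=V^{1/2}\begin{pmatrix}I\\0\end{pmatrix}X^{-1/2}.$$

Eqs. 6 and 7 give $\|\widehat H\|\lesssim\sqrt\Lambda$ and $\|\Theta\|\lesssim1$. Moreover, $U^\top U=U^\top\widehat H=I$. The columns of $\widehat H-U$ thus lie in the $d$-dimensional kernel of $U^\top$, and $\widehat H-U$ has rank at most $d$.

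Since $\Theta\widehat H=X^{-1/2}F_*X^{1/2}$, the number $a_i$ is the norm of the $i$-th Fourier coefficient of $\widehat H(I-\zeta\Theta\widehat H)^{-1}$. By Cramer's rule, each entry of this matrix equals $\det M_\zeta/\det(I-\zeta F_*)$, where $M_\zeta$ is $I-\zeta\Theta\widehat H$ with one row replaced by a row of $\widehat H$. We can write

$$M_\zeta=M'+M''(\widehat H-U),\qquad\|M'\|,\|M''\|\lesssim1.$$

All singular values of $M_\zeta$ are therefore $\lesssim\sqrt\Lambda$, and all but at most $d$ of them are $\lesssim1$. It follows that $|\det M_\zeta|\lesssim\Lambda^{d/2}$, and Eq. 8 gives $a_i^2\lesssim\Lambda^d$ for all $i$. ∎

### 5.5. Bounding the regret

We prove Thm. 1 and the upper bound of Thm. 3. In episode $j$, let $\delta K=K(\widetilde\theta_j)-K_*$ and let $\widetilde F=F_*+B_*\delta K$ be the actual closed-loop matrix. For $i<\ell$,

$$x_{j\ell+i}=\widetilde F^iy_j+\sum_{s<i}\widetilde F^s\epsilon_{j\ell+i-s},\qquad\delta K\,\widetilde F^i=\delta K\,F_*^i+\sum_{s<i}\big(\delta K\,\widetilde F^{i-1-s}B_*\big)\delta K\,F_*^s .$$

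Let $\mathcal Y_j$ be the list formed by $y_j$ and the columns of $W^{1/2}$. Given $\mathcal G_j$ and $\widetilde\theta_j$, these identities bound the expected pseudo-regret of the episode by $C\sum_{x\in\mathcal Y_j}\sum_i\|\delta K\,F_*^ix\|^2$. As $\mathcal Y_j$ is $\mathcal H_j$-measurable, Eq. 3 and exchangeability yield

$$\mathbb E\bar R_T\le C\,\mathbb E\sum_{j<T}\sum_{x\in\mathcal Y_j}e(\theta_*,\widetilde\theta_j;x).$$

The double sum is always at most $CTZ^2$, so by Eq. 5 the complement of $E$ contributes $\widetilde O(1)$. On $E$,

$$e(\theta_*,\widetilde\theta_j;x)\le\|x\|\,\|\Delta_j\|_{V_j}\,\kappa\,\|x\|_{X_j^{-1}}\lesssim\kappa\|x\|_{X_j^{-1}} .$$

Prop. 2 and Eq. 7 give $\sum_{j<T}\sum_{x\in\mathcal Y_j}\|x\|^2_{X_j^{-1}}\lesssim1$. By Cauchy–Schwarz, for every $m\ge2$, the double sum on $E$ is

$$\lesssim\min\{T,\kappa\sqrt T\}\le T^{1-1/m}\kappa^{2/m}.$$

With $m=\max\{2,\lceil k/\ell\rceil\}$, Lem. 3 gives $\kappa^{2/m}\lesssim\Lambda w_k^{-1/m}$. Only the first moment of $\Lambda$ is needed, and Lem. 2 proves the upper bound of Thm. 3. For $\ell=1$, this covers the terms $k\ge2$ in $\Psi_T$. In the same way, the choice $m=\max\{2,d\}$ gives $\widetilde O(\sqrt T+T^{1-1/d})$.

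It remains to treat the term $k=1$ for $\ell=1$. Eq. 4 and exchangeability give

$$\mathbb E\bar R_T\le C\,\mathbb E\sum_{j<T}f(\theta_*,\widetilde\theta_j;x_j).$$

The complement of $E$ again contributes $\widetilde O(1)$. On $E$, Eq. 6 gives $\|\Delta_j^\top H_*X_j^{1/2}\|^2\lesssim\Lambda$. Together with Eq. 7, this implies

$$f(\theta_*,\widetilde\theta_j;x_j)\lesssim\sqrt\Lambda\,\|x_j\|_{X_j^{-1}}+\frac{\Lambda}{(j+1)w_1}.$$

Summing and using Prop. 2 and Lem. 2, we obtain $\widetilde O(\sqrt T+1/w_1)$. This completes the proof of Thm. 1. ∎

### 5.6. Bounding the regret from below

We prove Lem. 4 and then deduce the lower bounds. Here $C$ depends only on $m,\ell,\nu_1$.

**A matrix identity.** For $s>0$, define the $m\times m$ matrices

$$F_0=s\,\mathrm{diag}(2^{-1},\dots,2^{-m}),\qquad F_1=s\sum_{a<m}e_{a+1}e_a^\top,\qquad N[a,b]=s^{-2(a+b)}\,2^{ab},$$

where $e_a$ is the $a$-th basis vector. The matrix $N_0=(2^{ab})$ is positive definite, because $2^{ab}=2^{a^2/2}\,2^{-(a-b)^2/2}\,2^{b^2/2}$ is a rescaled Gaussian kernel. The matrix $M=N-F_0NF_0$ is congruent to $N_0-F_0N_0F_0$, so it is positive definite for small $s$. We fix such an $s$ with $s^2\le1/(16\ell)$.

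For $a<m$, we have $(F_1^\top NF_0)[a,b]=s^22^{-b}N[a+1,b]=N[a,b]$, while the last row of $F_1^\top NF_0$ is zero. With $g=F_0^{-1}Ne_m$, this reads

$$N-F_1^\top NF_0=e_mg^\top F_0. \tag{9}$$

**The two systems.** Let $\gamma>0$ be a constant, chosen below, that depends only on $m,\ell$. For an input $v\in\mathbb R^m$, let $\bar x=F_0x^1+(F_1-F_0)v$. Before noise is added, the system $\theta^\sigma$, $\sigma\in\{0,1\}$, maps $x=(x^0,x^1,\dots,x^\ell)$ to

$$x^+_\sigma=\big((1-\sigma)\gamma v_m,\ x^2,\dots,x^\ell,\ \bar x\big).$$

For $\ell=1$ this is simply $((1-\sigma)\gamma v_m,\bar x)$. The two systems differ only in the effect of the last input on $x^0$. With $\varepsilon=\lambda_{\min}(M)$, their common cost is

$$c(x,v)=\varepsilon\sum_{i=1}^\ell\|x^i\|^2-\varepsilon\ell\|\bar x\|^2+\|x^1-v\|_M^2+\frac2\gamma x^0g^\top x^\ell+L(x^0)^2 .$$

Since $\bar x=F_1x^1+(F_0-F_1)(x^1-v)$, we have $\ell\|\bar x\|^2\le\frac18\|x^1\|^2+\frac12\|x^1-v\|^2$. The first three terms are thus positive definite in $(x^1,\dots,x^\ell,v)$. We fix $L$ large enough that $c$ is positive definite.

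Consider the quadratic forms

$$\Phi_1(x)=\varepsilon\sum_{i=1}^\ell i\|x^i\|^2+\frac2\gamma x^0g^\top x^\ell+L(x^0)^2,\qquad\Phi_0(x)=\Phi_1(x)+\sum_{i=1}^\ell\|x^i\|_N^2 .$$

Direct substitution gives

$$\begin{aligned}c(x,v)+\Phi_1(x_1^+)-\Phi_1(x)&=\|x^1-v\|_M^2,\\c(x,v)+\Phi_0(x_0^+)-\Phi_0(x)&=\|x^1-v\|_M^2+\|\bar x\|_N^2-\|x^1\|_N^2+2v_mg^\top\bar x+L\gamma^2v_m^2 .\end{aligned}$$

In the second line, the terms quadratic in $x^1$ cancel by definition of $M$. The cross term is $2v^\top(-N+F_1^\top NF_0+e_mg^\top F_0)x^1$, which vanishes by Eq. 9. What remains is a quadratic form in $v$ alone.

Under the feedback $v=\sigma x^1$, the $\ell$-th power of the closed-loop matrix of $\theta^\sigma$ is $\mathrm{diag}(0,F_\sigma,\dots,F_\sigma)$, of norm at most $s$. Hence $\Phi_\sigma$ is the cost-to-go of this feedback and is nonnegative. Setting $x=0$ then shows that the remaining form in $v$ is positive definite. Both Bellman equations hold, and **the optimal control of $\theta^\sigma$ is $v=\sigma x^1$**.

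Finally, completing the square writes $c=x^\top Qx+u^\top Ru$ with $Q,R\succ0$ and $u=v-K_\circ x$ for a known matrix $K_\circ$. This change of input is common to both systems. It leaves the posterior, the state trajectory and the regret unchanged. In these coordinates, $\theta^0,\theta^1\in\mathcal S_\ell$ for $\rho=s$ and suitable $S,D$.

**The posterior process.** Write $\widetilde\theta_j=\theta^{\sigma_j}$ and $\pi_j=\mu_j(\{\theta^1\})$. We generate $\sigma_j$ by comparing $\pi_j$ with an independent uniform variable. Let $\xi_j$ be the $m\times\ell$ matrix whose columns are the values of $x^1$ during episode $j$, and let $\xi_j[a]$ be its $a$-th row. Under either system,

$$\xi_0=\omega_0,\qquad\xi_{j+1}=F_{\sigma_j}\xi_j+\omega_{j+1}.$$

Each column of $\omega_j$ collects the noise received by one vector on its way to position $x^1$. Distinct entries involve distinct noise variables, so they are independent centered Gaussians. Their variance in row $a$ is $\nu_a$ for $j\ge1$ and at most $\nu_a$ for $j=0$. Since $\|F_\sigma\|\le s<1$, the state has bounded second moments.

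From now on we condition on $\theta_*=\theta^0$. Let $\eta_j\sim\mathcal N(0,I_\ell)$ be the noise on $x^0$ in the transitions of episode $j$. Bayes' rule gives $\pi_0=1/2$ and

$$\frac{\pi_j}{\pi_{j+1}}=\pi_j+(1-\pi_j)\exp\Big(\sigma_j\gamma\langle\xi_j[m],\eta_j\rangle+\tfrac12\sigma_j\gamma^2\|\xi_j[m]\|^2\Big).$$

Let $\mathcal A_j$ be generated by $(\omega_i)_{i\le j}$ and $(\sigma_i,\eta_i)_{i<j}$. Then $\xi_j$ and $\pi_j$ are $\mathcal A_j$-measurable. Given $\mathcal A_j$, the variables $\sigma_j,\eta_j,\omega_{j+1}$ are independent, and $\sigma_j$ is Bernoulli with mean $\pi_j$.

Since $\nu_a\le\ell$, we can choose $\alpha>0$, depending only on $m,\ell$, such that $\mathbb E\exp(4\alpha\|\omega_j\|_F^2)\le4$. We set $\gamma^2=\alpha/(m(m+1))$ and $h_j=\exp(\alpha\|\xi_j\|_F^2)$. For $q\in\{0,\dots,m\}$, convexity and the Gaussian moment generating function give

$$\mathbb E[\pi_{j+1}^{-q}\mid\mathcal A_j,\sigma_j]\le\pi_j^{-q}\exp\big(\tfrac12\alpha\sigma_j\|\xi_j[m]\|^2\big)\le\pi_j^{-q}h_j^{1/2}. \tag{10}$$

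With the convention $\xi_j[0]=0$, we also have

$$h_{j+1}\le h_j^{1/4}e^{2\alpha\|\omega_{j+1}\|_F^2},\qquad\|\xi_{j+1}[a]\|^2\le2s^2\big(\|\xi_j[a]\|^2+\sigma_j\|\xi_j[a-1]\|^2\big)+2\|\omega_{j+1}[a]\|^2. \tag{11}$$

**The wrong model is discarded slowly.** Define

$$\Upsilon=\max_{j\le T}\big(\mathbb E\pi_j^{-m}\big)^{1/m},\qquad\beta_j(q)=\mathbb E[\pi_j^{-q}h_j],\qquad\lambda_j(a)=\mathbb E\big[\pi_j^{-(a-1)}\|\xi_j[a]\|^2h_j\big].$$

Eqs. 10 and 11 imply

$$\beta_{j+1}(q)\le2\,\mathbb E[\pi_j^{-q}h_j^{3/4}]\le\tfrac12\beta_j(q)+C\,\mathbb E\pi_j^{-q}.$$

As $h_j\ge1$, induction shows that $\Upsilon$ is finite, and that $\beta_j(q)\le C\Upsilon^q$ for $j\le T$. The same equations give, with $\lambda_j(0)=0$,

$$\lambda_{j+1}(a)\le4s^2\lambda_j(a)+4s^2\lambda_j(a-1)+C\nu_a\beta_j(a-1).$$

In the middle term, the factor $\sigma_j$ has conditional mean $\pi_j$, which removes one power of $\pi_j^{-1}$. The last term follows from Cauchy–Schwarz. Since $4s^2\le1/4$ and $\lambda_0(a)\le C\nu_a$, induction on $a$ gives

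$$\lambda_j(m)\le C\sum_{a=1}^m\nu_a\Upsilon^{a-1}\qquad(j\le T).$$

Averaging the first inequality of Eq. 10 over $\sigma_j$ and using $e^y-1\le ye^y$, we get $\mathbb E\pi_{j+1}^{-m}\le\mathbb E\pi_j^{-m}+\alpha\lambda_j(m)$. The initial value $2^m$ can be absorbed because $\nu_1>0$, so

$$\Upsilon^m\le CT\sum_{a=1}^m\nu_a\Upsilon^{a-1},\qquad\text{and hence}\qquad\Upsilon\le C\max_a\,(T\nu_a)^{1/(m+1-a)}.$$

By Jensen's inequality, $\mathbb E\pi_j\ge1/\Upsilon$ for $j\le T$.

The optimal input of $\theta^0$ is $v=0$, so the pseudo-regret of episode $j$ is at least a constant times $\sigma_j\|\xi_j\|_F^2$. For $j\ge1$, the noise $\omega_j$ is centered and independent of $(\sigma_j,\sigma_{j-1},\xi_{j-1})$. Thus $\mathbb E[\sigma_j\|\xi_j\|_F^2]\ge\nu_1\mathbb E\pi_j\ge\nu_1/\Upsilon$. At least $T/\ell-2$ such episodes are completed by time $T$, which proves Lem. 4. ∎

**Proof of the lower bounds.** We may add states with zero dynamics and inputs with no effect, each with unit cost, and rotate the state so that its axes are eigenvectors of $W$. These operations leave the conclusion of Lem. 4 unchanged. It remains to assign the eigenvalues to the coordinates, and we always assign $w_n=1$ to $x^0$.

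For Thm. 2, take $\ell=1$ and $m=\min\{d,n-1\}$. Assign $\nu_1=w_{n-1}$ and $\nu_a=w_{m+1-a}$ for $a\ge2$. The terms $a\ge2$ in Lem. 4 are then the terms $k<m$ of $\Psi_T$. The term $a=1$ is $T^{1-1/m}w_{n-1}^{-1/m}$, which is at least $\Psi_T$ whether $m=d$ or $m=n-1$.

For Thm. 3, take $m=m'$. Since $(m'-1)\ell\le n-r$, all coordinates $a\ge2$ can be assigned zero variance. Since $r>\ell$, the $\ell$ first coordinates can be assigned positive variance. Only the term $a=1$ is then finite.

In both cases, the pseudo-regret under $\theta^1$ is nonnegative and the state has bounded second moments. Eq. 2 converts Lem. 4 into the stated bounds. ∎

## 6. Discussion

**The consistency regret.** The term $\Psi_T$ can be located in the regret decomposition of Abeille & Lazaric (2018). For $\ell=1$ and $\widetilde P_t=P(\widetilde\theta_t)$, Eq. 1 gives

$$\begin{aligned}\mathbb ER_T={}&\sum_{t<T}\mathbb E\big[J(\widetilde\theta_t)-J(\theta_*)\big]+\sum_{t<T}\mathbb E\big[\|\theta_*^\top z_t\|^2_{\widetilde P_t}-\|\widetilde\theta_t^\top z_t\|^2_{\widetilde P_t}\big]\\&+\sum_{t<T}\mathbb E\big[x_{t+1}^\top(\widetilde P_{t+1}-\widetilde P_t)x_{t+1}\big]-\mathbb E\|x_T\|^2_{\widetilde P_T}.\end{aligned}$$

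The first sum vanishes by exchangeability, and the second is $\widetilde O(\sqrt T)$ by Props. 2 and 3. Any polynomial excess over $\sqrt T$ therefore lies in the third sum, which is their consistency regret. This does not contradict their bound on that term, which concerns $W=I$ and a Gaussian sampler. It shows that linear dynamics and a slowly changing sampling distribution are not sufficient to make switching cheap.

**What remains open.** The lower bounds use a two-point prior. They do not decide whether a Gaussian prior, or a Gaussian perturbation of the least-squares estimate, suffers the same loss. For $\ell=1$, the exponent is determined for every noise rank $r\ge2$, but for rank one we only have the upper bound. For $\ell\ge2$, the two exponents of Thm. 3 may differ when $d<\lceil(n-r+1)/\ell\rceil$, and the construction requires $r>\ell$. Finally, we have not optimized the dependence on the dimensions, which enter both the constants and the power of $\log T$.
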